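# Sharp sample size regions for the fused group Lasso with heterogeneous subpopulations

Claude

*Autonomous unpublished manuscript*

**Penalized regressions are often fitted jointly to several subpopulations, in the hope that the large ones will make up for the small ones. We determine when this happens for the fused group Lasso in high-dimensional logistic regression. We consider a fixed number $G$ of subpopulations, Gaussian covariates with well-conditioned and possibly different correlation matrices, $s=o(p)$ relevant covariates, and sample sizes of order $s\log(p/s)$. We find the region of sample sizes $(n_1,\dots,n_G)$ in which the estimator can succeed, with exact constants and no incoherence condition. Inside the region, coefficient vectors of bounded norm are estimated with error $O(m^{-1/2})$ when each subject gives $m$ binary responses and $m\to\infty$ arbitrarily slowly. Outside it, a positive fraction of the relevant effects is misestimated, whatever the responses and the penalty level. Three further results hold for uncorrelated covariates. First, when the subpopulations have identical coefficients, every allocation matches the pooled Lasso if and only if the ratio of the fusion and group penalties is at least $G^{-1/2}$. Second, the allocations attainable by any norm penalty on the rows are described by linear inequalities indexed by sets of subpopulations. Third, for identical coefficients, equal sample sizes, the previously studied ratio $G^{-3/2}$, and a diverging $G$ with $\log p\ll G$ and $\log G\ll s$, the threshold for noiseless recovery is about $0.825s$ subjects per subpopulation.**

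Drug screens such as the Cancer Cell Line Encyclopedia [1] cover many tumor types, some with far fewer cell lines than others. To analyze such data, Kim, Lee and Park [2] fitted one logistic regression per tumor type. They coupled the fits through a group Lasso penalty with weight $\lambda_1$ and an all-pairs fusion penalty with weight $\lambda_2$. Their theory takes $\lambda_2=G^{-3/2}\lambda_1$, and they attribute their gains under an imbalanced design to the way fusion combines samples. This suggests a quantitative question. How far can subjects from one subpopulation replace subjects from another?

For one population with uncorrelated Gaussian covariates, noiseless recovery by the Lasso requires about

$$n_*=2s\log(p/s)$$

subjects [3, 4]. If several populations have identical coefficients, perfect pooling would require only $n_1+\dots+n_G\ge n_*$, while separate fits require $n_g\ge n_*$ for every $g$. For a joint fit, the threshold is a surface. We compute this surface for a fixed number of subpopulations, well-conditioned Gaussian designs, and any penalty that applies a norm to each row of the coefficient matrix. It is governed by the axis-parallel ellipsoids that fit inside the dual ball of the norm.

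The closest result on the fused group Lasso is that of Li and Li [5]. They obtained minimax rates in the linear model when the *smallest* subpopulation has at least a constant multiple of $s\log(ep/s)$ subjects. The trade-offs studied here lie within that unspecified constant. Wang, Liang and Xing [6] studied support recovery by the group Lasso with independent designs and equal sample sizes, following work on a common design [7]. They assume incoherence, and their necessary and sufficient constants differ in general. Negahban and Wainwright [8] found an exact threshold for the $\ell_1/\ell_\infty$ penalty with two tasks of equal size. Unequal sample sizes have been studied for combinatorial decoders [9], and concentration bounds are known to favor sampling in proportion to signal energy [10]. Gaussian comparison theorems for several independent blocks [11, 12] reduce problems like ours to auxiliary random optimizations. To our knowledge, the explicit region for the fused group Lasso and its critical penalty ratios have not been determined.

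Section "Method and theory" gives the region and its consequences. Section "Conclusion" discusses their scope. All proofs are in the Supplementary material.

## Method and theory

For a $p\times G$ matrix $\Delta$, let $\Delta^{(g)}$ be its $g$th column and $\Delta_{(j)}$ its $j$th row. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the vector of ones, and $e_g$ for a coordinate vector. The subdifferentials of a norm $P$ are

$$\partial P(0)=\{u:\langle u,b\rangle\le P(b)\text{ for all }b\},\qquad \partial P(b)=\{u\in\partial P(0):\langle u,b\rangle=P(b)\}.$$

"With high probability" means with probability tending to one.

### Setting and problem

Subpopulation $g$ has $n_g$ subjects, and $n=\sum_g n_g$. The covariate vectors $x_i^{(g)}\sim N(0,\Sigma_g)$ are independent and form the rows of $X^{(g)}\in\mathbb R^{n_g\times p}$. The coefficient matrix is $B=[\beta^{(1)},\dots,\beta^{(G)}]$, with rows $\beta_{(j)}$ and entries $\beta_{jg}$. Let $S=\{j:\beta_{(j)}\ne0\}$ and $s=|S|\ge1$. We call $B$ *homogeneous* if all its columns are equal.

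Let $\psi(v)=\log(1+e^v)$. Given the covariates, the responses $y_i^{(g)}$ are independent, and each is the mean of $m$ independent Bernoulli variables with success probability $\psi'(\langle x_i^{(g)},\beta^{(g)}\rangle)$. The model of [2] has $m=1$. On the scale $n\asymp n_*$, the usual squared error rate $s\log(p/s)/n$ does not vanish. Replicated assays reduce the response noise without adding subjects, and so isolate the limitation caused by the sample sizes.

Put $L=\log(p/s)$, $\nu_g=n_g/n_*$ and $\nu=(\nu_1,\dots,\nu_G)$.

### The penalization method

For a norm $P$ on $\mathbb R^G$, let $\mathcal P(\Delta)=\sum_jP(\Delta_{(j)})$, and consider

$$\hat B\in\arg\min_\Delta\ \frac1n\sum_{g,i}\Big\{\psi\big(\langle x_i^{(g)},\Delta^{(g)}\rangle\big)-y_i^{(g)}\langle x_i^{(g)},\Delta^{(g)}\rangle\Big\}+\lambda\mathcal P(\Delta).\tag{1}$$

The unweighted fused group Lasso, equation (6) of [2], has $\lambda=\lambda_1$ and

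$$P_\rho(b)=\|b\|+\rho F(b),\qquad F(b)=\sum_{g<g'}|b_g-b_{g'}|,\qquad \rho=\lambda_2/\lambda_1 .$$

In the following conditions, $K\ge1$ is an arbitrary constant.

**Condition 1.** Each $\Sigma_g$ has unit diagonal and eigenvalues in $[1/K,K]$.

**Condition 2.** $\|b\|/K\le P(b)\le K\|b\|$ for all $b$.

**Condition 3.** $G$ is fixed, $p/s\to\infty$, and $1/K\le\nu_g\le K$ for all $g$.

### The sample size region

Define the compact convex set

$$W=\Big\{\omega\in[0,\infty)^G:\ \sum_g\omega_gb_g^2\le P(b)^2\ \text{ for all }b\in\mathbb R^G\Big\}.$$

Thus $\omega\in W$ exactly when the ellipsoid with semi-axes $\sqrt{\omega_g}$ lies in $\partial P(0)$. Each such $\omega$ divides among the subpopulations the noise that the penalty can absorb on an irrelevant covariate. The *sample size region* is

$$\mathcal R(B)=\Big\{\nu\in[0,\infty)^G:\ \exists\,\omega\in W,\ U\in\partial\mathcal P(B)\ \text{ with }\ U^{(g)\top}\Sigma_g^{-1}U^{(g)}\le s\,\nu_g\,\omega_g\ \text{ for all }g\Big\}.\tag{2}$$

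Let $b_{\min}$ be the smallest of the norms $\|\beta_{(j)}\|$, $j\in S$, and the nonzero differences $|\beta_{jg}-\beta_{jg'}|$.

**Theorem 1.** *Assume Conditions 1–3 and fix $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending only on $G,K,\varepsilon$, with the following properties.*

*(a) Suppose that $(1-\varepsilon)\nu\in\mathcal R(B)$, $\max_g\|\beta^{(g)}\|\le K$ and $m\to\infty$. Take $\lambda=(ms)^{-1/2}$. With high probability, every minimizer of (1) satisfies*
$$\|\hat B-B\|_F\le Cm^{-1/2}.$$

*(b) Suppose that $(1+\varepsilon)\nu\notin\mathcal R(B)$. With high probability over the covariates, the following holds simultaneously for all responses, all $\lambda>0$ and all minimizers. For at least $cs$ indices $j\in S$, the set $\partial P(\hat\beta_{(j)})$ contains a point at distance at least $c$ from $\partial P(\beta_{(j)})$. If $P=P_\rho$, then also*
$$\|\hat B-B\|_F\ge c\sqrt s\,b_{\min}.$$

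For coefficient vectors of bounded norm with $b_{\min}\asymp s^{-1/2}$, Theorem 1 is a sharp dichotomy. Inside the region, any diverging number of replicates makes the fused group Lasso consistent. Outside it, no number of replicates and no data-dependent choice of $\lambda$ does so.

Part (b) includes $m=1$ and allows any signal strength. If $B$ is homogeneous, it shows that a positive fraction of the relevant rows must be dropped, given the wrong sign, or estimated as heterogeneous.

The region has a closed form at both ends of the range of $\rho$.

**Corollary 1.** *Let $\Sigma_g=I$ for all $g$, let $P=P_\rho$, and let every $\nu_g$ be positive.*

*(a) If $\rho=0$, then $\nu\in\mathcal R(B)$ if and only if $\nu_g\ge s^{-1}\sum_{j\in S}\beta_{jg}^2/\|\beta_{(j)}\|^2$ for every $g$.*

*(b) If $\rho\ge G^{-1/2}$, then $\nu\in\mathcal R(B)$ if and only if*
$$\sum_{j\in S}\ \min_{u\in\partial P_\rho(\beta_{(j)})}\ \sum_g\frac{u_g^2}{\nu_g}\le sG.$$
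*If every relevant row has $G$ distinct entries and the $\nu_g$ are equal, this requires $\nu_g\ge(G^2+2)/(3G)$.*

The quantities in (a) appear in [6] for equal sample sizes. Here they show that, to first order, the group Lasso cannot exchange subjects between subpopulations. Part (b) shows that strong fusion permits exchange but has a cost. On fully heterogeneous rows, a balanced design needs more than $G/3$ times as many subjects as separate Lassos.

### Critical penalty ratios

Fusion is intended for subpopulations with similar coefficients, so we next consider homogeneous $B$.

**Theorem 2.** *Let $G\ge2$, $\Sigma_g=I$ and $P=P_\rho$, and let $B$ be homogeneous.*

*(a) $\mathcal R(B)\subseteq\{\nu\ge0:\sum_g\nu_g\ge1\}$, with equality if and only if $\rho\ge G^{-1/2}$.*

*(b) The infimum of $\nu_1$ over $\mathcal R(B)$ is zero if $\rho\ge1/\{\sqrt G(G-1)\}$. Otherwise it equals*
$$\left(\frac{G^{-1/2}-\rho(G-1)}{\rho(G-1)+\sqrt{1-\rho^2(G-1)}}\right)^2.$$

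*(c) A sufficient condition for $\nu\in\mathcal R(B)$ is*
$$\sum_{g\in A}\sqrt{\nu_g}\ \ge\ |A|\big\{G^{-1/2}-\rho(G-|A|)\big\}\quad\text{for all }A\subseteq\{1,\dots,G\}.\tag{3}$$
*The same inequalities, with the left side multiplied by $1+\rho(G-1)$, are necessary.*

There are therefore two critical ratios. At $1/\{\sqrt G(G-1)\}$, the share of one subpopulation can tend to zero. At $G^{-1/2}$, only the total sample size matters.

The ratio $G^{-3/2}$ of [2] falls short of the first value by the factor $1-1/G$. At this ratio, every subpopulation needs at least $G^{-3}(1+G^{-1/2})^{-2}n_*$ subjects of its own. More generally, (3) asks that the mean of $\sqrt{Gn_g/n_*}$ over the $k$ smallest subpopulations be at least $k/G$, for every $k$. This rule is exact up to a factor $1+G^{-1/2}$.

### The limit for all row penalties

For $A\subseteq\{1,\dots,G\}$, let $s_A$ be the number of relevant covariates whose effects vanish outside $A$. The next theorem describes how far the region can be enlarged by changing the penalty.

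**Theorem 3.** *Let $\Sigma_g=I$ for all $g$.*

*(a) For every norm $P$, each $\nu\in\mathcal R(B)$ satisfies*
$$\sum_{g\in A}\nu_g\ge s_A/s\quad\text{for all }A\subseteq\{1,\dots,G\}.\tag{4}$$

*(b) Suppose that (4) holds with margin at least $\kappa>0$ for every nonempty $A$. Let $R$ be the largest ratio between the absolute values of two nonzero entries in one row of $B$. Then $\nu\in\mathcal R(B)$ for some weighted group Lasso $P(b)=(\sum_g\omega_gb_g^2)^{1/2}$ with $(GR^2)^{-1/\kappa}\le\omega_g\le1$.*

In the original units, (4) reads $\sum_{g\in A}n_g\ge2s_A\log(p/s)$. Each set of subpopulations must supply enough subjects for the covariates that act only within it. This is a counterpart for convex penalties of the subset conditions in [9].

The weights in (b) depend on $B$ in general. For homogeneous $B$, the choice $\omega_g\propto n_g$ works, as substitution in (2) shows.

### Many subpopulations

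Kim et al. [2] allow $G$ to diverge. For homogeneous $B$ and fixed $G$, Theorem 2 says that $n_*/G$ subjects per subpopulation suffice. At their penalty ratio, this saving does not continue indefinitely. Consider the noiseless problem

$$\min_\Delta\ \mathcal P(\Delta)\quad\text{subject to}\quad X^{(g)}\Delta^{(g)}=X^{(g)}\beta^{(g)}\ \text{ for all }g.\tag{5}$$

For a fixed design and $m\to\infty$, a suitably tuned estimator (1) is consistent if $B$ is the unique solution of (5). No tuning is consistent if $B$ is not a solution.

**Theorem 4.** *Let $\Sigma_g=I$ and $n_g=n_0$ for all $g$. Let $B$ be homogeneous and $P=P_\rho$ with $\rho=G^{-3/2}$. Suppose that $s=o(p)$, $\log p=o(G)$ and $\log G=o(s)$. Put*
$$\theta=\frac92\left(\sqrt{\frac23+\frac1\pi}-\frac1{\sqrt\pi}\right)^2\approx0.825,$$
*and fix $\varepsilon>0$. If $n_0\ge(\theta+\varepsilon)s$, then $B$ is the unique solution of (5) with high probability. If $n_0\le(\theta-\varepsilon)s$, then with high probability $B$ is not a solution.*

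The total requirement is thus $\theta sG$, which exceeds the pooled requirement $n_*$ by an unbounded factor.

## Conclusion

For Gaussian designs and a fixed number of subpopulations, formula (2) gives the exact first-order trade-off between the sample sizes. With uncorrelated covariates and identical coefficients, the ratio $G^{-3/2}$ allows only a limited exchange of subjects. The ratio $G^{-1/2}$ gives complete pooling, and so does a group Lasso weighted by the sample sizes.

The positive results require replicated responses, whereas the negative results also cover one response per subject. The results are asymptotic and concern estimator (1). They do not cover the adaptively reweighted second stage or the debiased tests of [2]. It remains open whether the weights of Theorem 3 can be learned from the data without shrinking the region.

## Supplementary material

Write $\mathbf XV\in\mathbb R^n$ for the vector that stacks the $X^{(g)}V^{(g)}$. For $w\in\mathbb R^n$ with blocks $w^{(g)}$, let $\mathbf X^*w$ be the matrix with columns $X^{(g)\top}w^{(g)}$. The symbol $\circ$ denotes the entrywise product, and $N$ is a standard normal variable.

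### S1. Three lemmas

Conditions 1–3 hold in Sections S1 and S2. The constants $c,C$ may change from line to line. For $T\subseteq\{1,\dots,p\}$, put

$$r(V)=s^{-1/2}\sum_{j\notin T}\|V_{(j)}\|_1 .$$

Lemma 1 uses an inexact dual certificate, an idea familiar from [13]. Lemma 2 is a standard type of design bound. Lemma 3 is a version of the quotient property [14] with the sharp constant. The general Gaussian and empirical process inequalities used below can be found in [15].

**Lemma 1.** *Suppose that $(1-\varepsilon)\nu\in\mathcal R(B)$. There are a nonrandom $T$ with $|T|\le Cs$ and a random $w\in\mathbb R^n$ such that, with high probability, $\|w\|_4\le Cs^{1/2}n^{-3/4}$ and*
$$\mathcal P(B+V)-\mathcal P(B)\ge\langle w,\mathbf XV\rangle+\sqrt s\,\{c\,r(V)-L^{-1/4}\|V\|_F\}\quad\text{for all }V.$$

*Proof.* Choose $\omega\in W$ and $U\in\partial\mathcal P(B)$ with
$$q_g^2:=U^{(g)\top}\Sigma_g^{-1}U^{(g)}\le(1-\varepsilon)s\nu_g\omega_g.$$
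Since $\omega_g\le K^2$, we have $\|U\|_F^2\le Cs$. Put $\eta=\varepsilon/6$ and $T=S\cup\{j:\|U_{(j)}\|>\eta/K\}$. Then $|T|\le Cs$.

If $q_g=0$, set $w^{(g)}=0$ and $Z^{(g)}=0$. Otherwise $\xi=X^{(g)}\Sigma_g^{-1}U^{(g)}/q_g$ is standard Gaussian in $\mathbb R^{n_g}$, and
$$X^{(g)}=\xi U^{(g)\top}/q_g+\tilde X,$$
where $\tilde X$ is independent of $\xi$ and has independent $N(0,\Sigma_g-U^{(g)}U^{(g)\top}/q_g^2)$ rows. Set $w^{(g)}=q_g\xi/\|\xi\|^2$ and $Z^{(g)}=\tilde X^\top\xi/\|\xi\|$. With $\sigma_g=\|w^{(g)}\|$, we obtain
$$(\mathbf X^*w)_{(j)}=U_{(j)}+\sigma\circ Z_{(j)}.$$
Each row of $Z$ has independent centered Gaussian entries of variance at most one. Since $(1-3\eta)^2>1-\varepsilon$, the law of large numbers gives, with high probability, both the bound on $\|w\|_4$ and
$$2L\sigma_g^2\le(1-3\eta)^2\omega_g\quad\text{for all }g.$$

Let $Z'_{(j)}$ be the projection of $Z_{(j)}$ onto the ball of radius $t=(1+\eta)\sqrt{2L}$. For $j\notin T$ and every $b$, the definition of $W$ gives
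$$\langle U_{(j)}+\sigma\circ Z'_{(j)},b\rangle\le\eta P(b)+t\|\sigma\circ b\|\le\{\eta+(1+\eta)(1-3\eta)\}P(b)\le(1-\eta)P(b).\tag{S1}$$

Let $E$ have rows $\sigma\circ Z_{(j)}$ for $j\in T$ and $\sigma\circ(Z_{(j)}-Z'_{(j)})$ otherwise. We have $\Pr(\|Z_{(j)}\|>\sqrt G+x)\le e^{-x^2/2}$, and eventually $t\ge\sqrt G+\sqrt{2L}$. Hence $\mathbb E(\|Z_{(j)}\|-t)_+^2\le2e^{-L}=2s/p$, and
$$\|E\|_F^2\le\frac CL\Big\{\sum_{j\in T}\|Z_{(j)}\|^2+\sum_j(\|Z_{(j)}\|-t)_+^2\Big\}=O_p(s/L).$$
Apply the subgradient inequality to the rows in $T$ and (S1) to the others. This gives
$$\mathcal P(B+V)-\mathcal P(B)\ge\langle\mathbf X^*w-E,V\rangle+\eta\sum_{j\notin T}P(V_{(j)}),$$
and the lemma follows. ∎

**Lemma 2.** *Let $T$ be nonrandom with $|T|=O(s)$. With high probability, for all $V$,*
$$n^{-1/2}\|\mathbf XV\|\le C\{\|V\|_F+r(V)\},\qquad\|V\|_F\le C\{n^{-1}\|\mathbf XV\|_1+r(V)\}.$$

*Proof.* It suffices to treat one subpopulation. Let $\mathcal T_\kappa=\{v:\|v\|\le1,\ \|v_{T^c}\|_1\le\kappa\sqrt s\}$ and $x\sim N(0,\Sigma_g)$. For $v\in\mathcal T_\kappa$,
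$$\langle x,v\rangle\le\|x_T\|+\kappa\sqrt{2sL}+\Big\{\sum_j(|x_j|-\sqrt{2L})_+^2\Big\}^{1/2}.$$
The first and last terms have means $O(\sqrt s)$. Therefore
$$\mathbb E\sup_{v\in\mathcal T_\kappa}\langle x,v\rangle\le\{\kappa\sqrt K+o(1)\}\sqrt{n_g}.$$
Chevet's inequality and Gaussian concentration give $\sup_{v\in\mathcal T_1}\|X^{(g)}v\|\le C\sqrt{n_g}$ with high probability. The first claim follows by homogeneity.

Symmetrization and contraction give
$$\mathbb E\sup_{v\in\mathcal T_\kappa}\Big|n_g^{-1}\|X^{(g)}v\|_1-\sqrt{2/\pi}\,\|\Sigma_g^{1/2}v\|\Big|\le4\kappa\sqrt K+o(1).$$
This supremum is a $\sqrt{K/n_g}$-Lipschitz function of a standard Gaussian matrix. Take $\kappa=1/(16K)$. With high probability, every unit vector in $\mathcal T_\kappa$ then satisfies $n_g^{-1}\|X^{(g)}v\|_1\ge1/(2\sqrt K)$. Every other unit vector satisfies $\|v_{T^c}\|_1>\kappa\sqrt s$. The second claim follows. ∎

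**Lemma 3.** *Fix $\delta\in(0,1)$. With high probability, for all $a\in\mathbb R^n$,*
$$\Big\|\sum_gX^{(g)\top}a^{(g)}\Big\|_\infty\ge(1-\delta)\sqrt{2L}\,\|a\|.$$

*Proof.* Put $t=(1-\delta)\sqrt{2L}$, and let $\phi(a)$ be the Euclidean distance from $\sum_gX^{(g)\top}a^{(g)}$ to $[-t,t]^p$. For a fixed unit vector $a$, this sum is Gaussian with covariance $\sum_g\|a^{(g)}\|^2\Sigma_g$, which has unit diagonal and norm at most $K$. For large $L$,
$$\mathbb E\phi(a)^2\ge p\Pr(|N|>t+1)\ge se^{\delta L}=:\mu^2 .$$
Since $\operatorname{Var}\phi(a)\le K$, Gaussian concentration gives $\Pr\{\phi(a)\le\mu/2\}\le e^{-c\mu^2}$.

The unit sphere has an $e^{-L/2}$-net with $\exp\{O(sL^2)\}$ points. With high probability, $\phi>\mu/2$ on this net, and every $X^{(g)}$ has operator norm at most $C\sqrt p$. Moving to the nearest net point then changes $\phi$ by at most $C\sqrt p\,e^{-L/2}=C\sqrt s<\mu/2$. Thus $\phi>0$ on the whole sphere. ∎

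### S2. Proof of Theorem 1

**Part (a).** Take $T$ and $w$ from Lemma 1. Put $a=\mathbf XB$ and $h=y-\psi'(a)-n\lambda w$. Given the covariates, the variables $\sqrt m\{y_i-\psi'(a_i)\}$ are independent and uniformly sub-Gaussian. Hence, with high probability, Lemmas 1 and 2 hold and
$$\|a\|^2\le Cn,\qquad\|h\|_4\le Cn^{1/4}m^{-1/2}.$$

Let $t=Am^{-1/2}$, where $A$ is a constant to be chosen. Suppose that some minimizer has $\|\hat B-B\|_F\ge t$. By convexity, there is a $V$ with $\|V\|_F+r(V)=t$ such that the objective at $B+V$ is at most the objective at $B$.

For a constant $M$, define
$$z=\mathbf XV,\quad I=\{i:|a_i|\le M,\ |z_i|\le1\},\quad\zeta=n^{-1/2}\|z_I\|,\quad\gamma=|I^c|/n .$$
Below, $c$ and $C$ depend on neither $A$ nor $M$. Lemma 2 gives $\|z\|\le C\sqrt n\,t$. Thus $\zeta\le Ct$ and $\gamma\le C/M^2+Ct^2$.

The remainder $\psi(a_i+z_i)-\psi(a_i)-\psi'(a_i)z_i$ is nonnegative, and on $I$ it is at least $\psi''(M+1)z_i^2/2$. Hölder's inequality gives $\|h\|\le n^{1/4}\|h\|_4$ and $\|h_{I^c}\|\le(\gamma n)^{1/4}\|h\|_4$. Comparing the objectives and using Lemma 1, we obtain
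$$\tfrac12\psi''(M+1)\zeta^2+\frac{c\,r(V)}{\sqrt m}\le\frac{\langle h,z\rangle}n+\frac{L^{-1/4}t}{\sqrt m}\le\frac C{\sqrt m}\big\{\zeta+(\gamma^{1/4}+L^{-1/4})t\big\}.\tag{S2}$$

Also $n^{-1}\|z\|_1\le\zeta+C\gamma^{1/2}t$. The second bound of Lemma 2, together with the bound on $r(V)$ in (S2), now yields
$$t\le C\zeta+C(\gamma^{1/4}+L^{-1/4})t .$$
Choose $M$ large, independently of $A$. Since $t\to0$ and $L\to\infty$, the last term is eventually at most $t/2$. Hence $ct\le\zeta\le Ct$. Substituting in (S2) gives $t\le C_Mm^{-1/2}$, with $C_M$ independent of $A$. This is a contradiction when $A>C_M$.

**Part (b).** The set
$$\mathcal M=\{U:\ \exists\,\omega\in W\text{ with }U^{(g)\top}\Sigma_g^{-1}U^{(g)}\le s\nu_g\omega_g\text{ for all }g\}$$
is compact and convex. Its support function is
$$H(V)=\max_{\omega\in W}\sum_g\sqrt{s\nu_g\omega_g}\,\|\Sigma_g^{1/2}V^{(g)}\|\ \ge\ c\sqrt s\,\|V\|_F,$$
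where the inequality uses $K^{-2}\mathbf 1\in W$. By assumption, $\sqrt{1+\varepsilon}\,\mathcal M$ is disjoint from $\partial\mathcal P(B)$. There is therefore a nonrandom $V\ne0$ with
$$\langle V,U\rangle\ge\sqrt{1+\varepsilon}\,H(V)\quad\text{for all }U\in\partial\mathcal P(B).\tag{S3}$$

Fix $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)<\sqrt{1+\varepsilon}$. With high probability, Lemma 3 holds and
$$\|X^{(g)}V^{(g)}\|\le(1+\delta)\sqrt{n_g}\,\|\Sigma_g^{1/2}V^{(g)}\|\quad\text{for all }g.$$
This event involves only the covariates.

For any responses and any $\lambda>0$, the optimality condition for (1) gives a $w$ with $\hat U:=\mathbf X^*w\in\partial\mathcal P(\hat B)$. Every row of $\hat U$ lies in $\partial P(0)$. For $b\in\mathbb R^G$, apply Lemma 3 with $a^{(g)}=b_gw^{(g)}$ to obtain
$$(1-\delta)\sqrt{2L}\Big(\sum_gb_g^2\|w^{(g)}\|^2\Big)^{1/2}\le\max_j|\langle\hat U_{(j)},b\rangle|\le P(b).$$
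So the vector with entries $2L(1-\delta)^2\|w^{(g)}\|^2$ belongs to $W$. Since $n_g=2sL\nu_g$,
$$\langle V,\hat U\rangle\le\sum_g\|w^{(g)}\|\,\|X^{(g)}V^{(g)}\|\le\frac{1+\delta}{1-\delta}H(V).$$

Comparison with (S3) shows that $\hat U$ is at Frobenius distance at least $c\sqrt s$ from $\partial\mathcal P(B)$. Rows outside $S$ contribute nothing to the squared distance, and each row in $S$ contributes at most $4K^2$. After decreasing $c$, at least $cs$ rows $\hat U_{(j)}$ with $j\in S$ are at distance at least $c$ from $\partial P(\beta_{(j)})$. This is the first claim.

Now let $P=P_\rho$ and take $c\le1$. For $b\ne0$, we have $\partial P_\rho(b)=b/\|b\|+\rho\,\partial F(b)$. Suppose that $j\in S$ and $\|\hat\beta_{(j)}-\beta_{(j)}\|<c\,b_{\min}/2$. Every strict inequality between entries of $\beta_{(j)}$ is then preserved, so $\partial F(\hat\beta_{(j)})\subseteq\partial F(\beta_{(j)})$. The two normalized rows differ by less than $c$. Thus $j$ is not among the rows just found. Each of those rows therefore has error at least $c\,b_{\min}/2$, and the second claim follows. ∎

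### S3. Proofs of Corollary 1 and Theorem 2

When $\Sigma_g=I$, the rows of $U$ outside $S$ can be set to zero in (2). Thus $\nu\in\mathcal R(B)$ if and only if
$$s^{-1}\sum_{j\in S}u_{jg}^2\le\nu_g\omega_g\ \text{ for all }g,\quad\text{for some }\omega\in W\text{ and }u_j\in\partial P(\beta_{(j)}).\tag{S4}$$

**Corollary 1.** If $\rho=0$, then $W=[0,1]^G$ and $u_j=\beta_{(j)}/\|\beta_{(j)}\|$. This gives (a).

If $\rho\ge G^{-1/2}$, then
$$\sqrt G\,|b_g|\le G^{-1/2}\Big|\sum_{g'}b_{g'}\Big|+G^{-1/2}\sum_{g'}|b_g-b_{g'}|\le P_\rho(b).\tag{S5}$$
Hence $Ge_g\in W$. For every $\rho$, taking $b=\mathbf 1$ shows that $\sum_g\omega_g\le G$ on $W$. So here $W=\{\omega\ge0:\sum_g\omega_g\le G\}$, and (S4) becomes the criterion in (b).

A row $b$ with distinct entries has the single subgradient $u=b/\|b\|+\rho v$, where $v$ is a permutation of $(2k-G-1)_{k=1}^G$ and $\langle b,v\rangle=F(b)\ge0$. Therefore
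$$\|u\|^2\ge1+\rho^2G(G^2-1)/3\ge(G^2+2)/3,$$
which gives the last assertion. ∎

**Theorem 2.** Let $\Pi=\partial F(0)$. This is a symmetric convex set with support function $F$, and it is orthogonal to $\mathbf 1$. Each relevant row has subdifferential $\pm\partial P_\rho(\mathbf 1)$, where $\partial P_\rho(\mathbf 1)=G^{-1/2}\mathbf 1+\rho\Pi$. Averaging the sign-corrected rows reduces (S4) to
$$u_g^2\le\nu_g\omega_g\ \text{ for all }g,\quad\text{for some }\omega\in W\text{ and }u\in G^{-1/2}\mathbf 1+\rho\Pi .$$
The indicator of a set $A$ has fusion penalty $|A|(G-|A|)$. So every such $u$ satisfies
$$\sum_{g\in A}u_g\ge|A|\{G^{-1/2}-\rho(G-|A|)\}.\tag{S6}$$

(a) The inclusion follows from
$$\sqrt G=\sum_gu_g\le\Big(\sum_g\nu_g\Big)^{1/2}\Big(\sum_g\omega_g\Big)^{1/2}\le\Big(G\sum_g\nu_g\Big)^{1/2}.$$
If $\rho\ge G^{-1/2}$, then (S5) gives $\sqrt G\,e_g\in\partial P_\rho(\mathbf 1)$. When $\sum_g\nu_g=1$, we may therefore take $u=\sqrt G\,\nu$ and $\omega=G\nu$. The region is closed under increasing coordinates, so equality follows. Conversely, $e_1\in\mathcal R(B)$ forces $u_2=\dots=u_G=0$. Then (S6) with $A=\{2,\dots,G\}$ gives $\rho\ge G^{-1/2}$.

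(b) The smallest possible $|u_1|$ is $\{G^{-1/2}-\rho(G-1)\}_+$. The largest possible $\omega_1$ is $\bar\omega=\min_{b:\,b_1=1}P_\rho(b)^2$. This value is approached by the positive vectors $(1-\delta)\bar\omega e_1+\delta\mathbf 1\in W$. Hence the infimum equals $\{G^{-1/2}-\rho(G-1)\}_+^2/\bar\omega$.

By convexity and symmetry, the minimum defining $\bar\omega$ is attained at some $b=(1,x,\dots,x)$. For $\rho\le G^{-1/2}$,
$$\min_x\Big\{\sqrt{1+(G-1)x^2}+\rho(G-1)|1-x|\Big\}=\rho(G-1)+\sqrt{1-\rho^2(G-1)},$$
with the minimum at $x=\rho/\sqrt{1-\rho^2(G-1)}\le1$.

(c) Necessity follows from (S6) and $\sqrt{\omega_g}\le P_\rho(e_g)=1+\rho(G-1)$.

For sufficiency, take $\omega=\mathbf 1$. If the box $\{u:|u_g|\le\sqrt{\nu_g}\text{ for all }g\}$ misses $G^{-1/2}\mathbf 1+\rho\Pi$, separation gives a $b$ with
$$\sum_g\sqrt{\nu_g}\,|b_g|<G^{-1/2}\sum_gb_g-\rho F(b).$$
This inequality persists when $b$ is replaced by its positive part. Each side is then the integral over $t>0$ of its value at the indicator of $\{g:b_g>t\}$. One of these sets must violate (3). ∎

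### S4. Proof of Theorem 3

(a) Take $\omega$ and $u_j$ as in (S4). If $\omega_g=0$, then all $u_{jg}=0$, and we read $0/0$ as zero. For a relevant row supported in $A$, the Cauchy–Schwarz inequality and the definition of $W$ give
$$P(\beta_{(j)})=\langle u_j,\beta_{(j)}\rangle\le\Big(\sum_{g\in A}u_{jg}^2/\omega_g\Big)^{1/2}P(\beta_{(j)}).$$
So $\sum_{g\in A}u_{jg}^2/\omega_g\ge1$. Summing over these $s_A$ rows and using (S4) gives (4).

(b) We use the convex potential from matrix scaling [16]. For $x\in[0,\infty)^G$, let
$$\Psi(x)=\frac1s\sum_{j\in S}\log\frac{\sum_ge^{-x_g}\beta_{jg}^2}{\|\beta_{(j)}\|^2}+\langle\nu,x\rangle .$$
The $j$th logarithm is at least $-\log(GR^2)-\min\{x_g:\beta_{jg}\ne0\}$. With $A_t=\{g:x_g>t\}$, this gives
$$\Psi(x)\ge-\log(GR^2)+\int_0^\infty\Big(\sum_{g\in A_t}\nu_g-\frac{s_{A_t}}s\Big)dt\ge-\log(GR^2)+\kappa\max_gx_g .$$
Since $\Psi(0)=0$, there is a minimizer $x$, and it satisfies $\max_gx_g\le\kappa^{-1}\log(GR^2)$.

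Put $\omega_g=e^{-x_g}$ and $P(b)=(\sum_g\omega_gb_g^2)^{1/2}$. Then $\omega\in W$, and the subgradients are $u_{jg}=\omega_g\beta_{jg}/P(\beta_{(j)})$. At the minimizer,
$$0\le\frac{\partial\Psi}{\partial x_g}=\nu_g-\frac1s\sum_{j\in S}\frac{u_{jg}^2}{\omega_g},$$
which is (S4). ∎

### S5. Proof of Theorem 4

We first justify the statement following (5). Fix the design and take $\lambda=m^{-1/2}$. The loss at $B$ exceeds its infimum by $O_p(1/m)$, so $\mathcal P(\hat B)\le\mathcal P(B)+o_p(1)$. The loss at $\hat B$ exceeds the loss at $B$ by at most $\lambda\mathcal P(B)$. The loss also converges locally uniformly to a function minimized exactly on $\{\Delta:\mathbf X\Delta=\mathbf XB\}$. Hence $\hat B\to B$ in probability when $B$ is the unique solution.

If $B$ is not a solution, some $V\in\ker\mathbf X$ satisfies $\mathcal P(\Delta+V)<\mathcal P(\Delta)$ for all $\Delta$ near $B$. No such $\Delta$ can minimize (1).

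The next lemma is a variant of the block comparisons in [11, 12], in a form suited to diverging $G$. Let $Y$ be a $p\times G$ standard Gaussian matrix. For a closed convex cone $\mathcal C\subseteq\mathbb R^{p\times G}$, let $Q(a)$ be the probability that some nonzero $V\in\mathcal C$ satisfies
$$\langle Y^{(g)},V^{(g)}\rangle\ge a\|V^{(g)}\|\quad\text{for all }g.\tag{S7}$$

**Lemma 4.** *If $\Sigma_g=I$ and $n_g=n_0$ for all $g$, then for $0<x<\sqrt{n_0}$,*
$$Q(\sqrt{n_0}+x)-Ge^{-x^2/2}\le\Pr(\mathcal C\cap\ker\mathbf X\ne\{0\})\le Q(\sqrt{n_0}-x)+Ge^{-x^2/2}.$$

*Proof.* First let $G=1$. Let $d$ be an integer random variable whose distribution is given by the conic intrinsic volumes of $\mathcal C$. We use two known facts. The squared norm of the projection of $Y$ onto $\mathcal C$ has the mixture distribution $\chi^2_d$ [17]. The Crofton formula and the interlacing inequalities [4, Section 5] give
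$$\Pr(d>n_0)\le\Pr(\mathcal C\cap\ker\mathbf X\ne\{0\})\le\Pr(d\ge n_0).$$
These bounds are immediate when $\mathcal C$ is a subspace. By the first fact, $Q(a)=\Pr(\chi_d\ge a)$ for $a>0$. The claim follows because each tail of $\chi_{n_0}-\sqrt{n_0}$ beyond $x$ has probability at most $e^{-x^2/2}$.

For general $G$, replace the constraints $X^{(g)}V^{(g)}=0$ by those in (S7), one at a time. At step $g$, condition on the other constraints. They cut a closed convex cone out of $\mathcal C$. If this cone contains a nonzero $V$ with $V^{(g)}=0$, the event occurs under either form of constraint $g$. Otherwise its image under $V\mapsto V^{(g)}$ is a closed convex cone, and the case $G=1$ applies. Each step costs at most $e^{-x^2/2}$. ∎

We apply Lemma 4 with $x=\delta\sqrt s$ for a small fixed $\delta$. Its error term vanishes because $\log G=o(s)$.

Let $\Phi$ be the standard normal distribution function, $J=2\Phi-1$, and $f_t(v)=v-tJ(v)$. Since $\mathbb E\,NJ(N)=1/\sqrt\pi$ and $\mathbb EJ(N)^2=1/3$,
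$$D(t)^2:=\mathbb Ef_t(N)^2=1-2t/\sqrt\pi+t^2/3 .$$
Let $\tau\approx0.642$ be the positive solution of $D(t)=t$. Then $\theta=2\tau^2$, and $D(t)<t$ for $t>\tau$. Let $\varsigma_j$ be the sign of row $j\in S$. The directional derivative of the penalty is
$$\mathcal P'(B;V)=\sum_{j\in S}\Big\{\frac{\varsigma_j\langle\mathbf 1,V_{(j)}\rangle}{\sqrt G}+\rho F(V_{(j)})\Big\}+\sum_{j\notin S}P_\rho(V_{(j)}).$$

**Sufficiency.** Choose $t>\tau$ with $D(t)^2+t^2<\theta+\varepsilon/2$. Define
$$\Gamma_{jg}=\sum_{g'}\operatorname{sign}(Y_{jg}-Y_{jg'}),\qquad Z=Y-t\Gamma/G .$$
Every row of $\Gamma$ lies in $\Pi$. Since $\log p=o(G)$, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\max_{j,g}|Z_{jg}-f_t(Y_{jg})|=o_p(1)$. Bernstein's inequality and union bounds over rows and columns then give, with high probability,
$$\max_j\|Z_{(j)}\|\le t\sqrt G,\qquad\max_g\sum_{j\in S}(Z_{jg}-t\varsigma_j)^2\le(\theta+\varepsilon/2)s .$$

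Set $U_{(j)}=\varsigma_j\mathbf 1/\sqrt G+\rho\Gamma_{(j)}$ for $j\in S$, and $U_{(j)}=Z_{(j)}/(t\sqrt G)+\rho\Gamma_{(j)}$ otherwise. Then $U\in\partial\mathcal P(B)$. The matrix $Y-t\sqrt G\,U$ vanishes outside $S$ and has entries $Z_{jg}-t\varsigma_j$ on $S$. For small $\delta$, each of its columns therefore has norm less than $a=\sqrt{n_0}-x$.

It follows that every nonzero $V$ satisfying (S7) has $\mathcal P'(B;V)\ge\langle U,V\rangle>0$. Apply Lemma 4 to $\mathcal C=\{V:\mathcal P'(B;V)\le0\}$. With high probability, $\mathcal P'(B;V)>0$ for every nonzero $V\in\ker\mathbf X$, so $B$ is the unique solution.

**Necessity.** Removing subjects enlarges the kernel, so we may assume that $\varepsilon<\theta$ and $n_0=\lfloor(\theta-\varepsilon)s\rfloor$. Write $f=f_\tau$, which is odd and increasing. Put
$$\alpha=\tau\,\mathbb E\{J(N)f(N)\}=\tau/\sqrt\pi-\tau^2/3\in(0,\tau^2).$$
Then $\mathbb E\{Nf(N)\}=\tau^2+\alpha$. For an independent copy $N'$ of $N$, we also have $\mathbb E|f(N)-f(N')|=2\alpha/\tau$.

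Fix $k$ with $0<k<k_*:=(\tau^2-\alpha)/(\tau^2+\alpha)$, and define
$$V_{jg}=f(Y_{jg})-\tau\varsigma_j\quad(j\in S),\qquad V_{jg}=\frac{ks}{p-s}f(Y_{jg})\quad(j\notin S).$$
As $G\to\infty$, the quantities $\langle\mathbf 1,f(Y_{(j)})\rangle/G$, $\|f(Y_{(j)})\|/\sqrt G$ and $F(f(Y_{(j)}))/G^2$ converge in mean to $0$, $\tau$ and $\alpha/\tau$. Their distributions do not depend on $j$. Therefore
$$\frac{\tau}{s\sqrt G}\,\mathcal P'(B;V)\ \to\ \alpha-\tau^2+k(\tau^2+\alpha)<0$$
in probability. Since $\log G=o(s)$ and $s=o(p)$, Bernstein's inequality gives, uniformly in $g$,
$$\langle Y^{(g)},V^{(g)}\rangle=s\{(1+k)(\tau^2+\alpha)+o_p(1)\},\qquad\|V^{(g)}\|^2=s\{\theta+o_p(1)\}.$$

We have $(1+k_*)(\tau^2+\alpha)=\theta$. Taking $k$ close to $k_*$ and $\delta$ small, $V$ therefore satisfies (S7) with $a=\sqrt{n_0}+x$, with high probability. For some $c>0$ depending only on $k$, it also lies with high probability in the closed convex cone
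$$\mathcal C=\{V:\mathcal P'(B;V)\le-c\sqrt s\,\|V\|_F\}.$$
By Lemma 4, $\ker\mathbf X$ contains a direction of strict descent with high probability. Thus $B$ is not a solution of (5). ∎
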